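\documentclass{article}
\usepackage{a4wide}
\usepackage{amsmath,amssymb}

\newtheorem{Theorem}{Theorem}[section]
\newtheorem{Lemma}[Theorem]{Lemma}
\newtheorem{Corollary}[Theorem]{Corollary}
\newtheorem{Fact}[Theorem]{Fact}
\newtheorem{Example}[Theorem]{Example}
\newenvironment{Proof}{\par\smallskip\noindent{\sc Proof.}}{\hfill$\Box$\par\medskip}

\newcommand{\ovr}[1]{\overline{#1}}
\newcommand{\ecl}{\{\}}
\newcommand{\true}{\mathbf{1}}
\newcommand{\false}{\mathbf{0}}
\newcommand{\pros}{\vdash_{\!s}}
\newcommand{\cthr}{\mathcal{C}}
\newcommand{\Rel}{\mathcal{R}}

\title{Resolution, relevance and voting}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Simple games serve as truth-values for resolution without weakening. A clause
is true if, however the voters are divided among its literals, some literal
receives a winning coalition. We show that a clause with $k$ literals is provable
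from a theory exactly when it is true in all models of the theory with $k$ voters.
This holds for propositional clauses taken as sets, and for first-order clauses
taken as multisets, with factoring and instantiation. Zero voters give the
classical semantics, and one voter the three-valued semantics of closed semikernels.
For theories of finitely branching digraphs, three voters suffice for all
nonempty clauses, while no finite set of truth-values suffices for all theories.
Provability from finite theories turns out to be decidable in function-free and
in monadic languages, and for guarded theories. When tautologies are banned from
proofs, it is undecidable already for one fixed finite monadic theory.
\end{abstract}

\section{Introduction}
The classical completeness theorems describe the output of resolution only up to
subsumption. An unsatisfiable theory yields the empty clause \cite{Rob}, and every
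nontautological consequence is subsumed by a provable clause \cite{Lee}. Neither
fact tells which clauses are actually proved, and this matters as soon as
resolution is regarded as a logic. Walicki and Dyrkolbotn \cite{WD} showed that
resolution, applied directly and without weakening, tolerates contradictions and
avoids familiar fallacies of relevance. They gave it a three-valued semantics in
terms of semikernels of digraphs. That semantics identifies the minimal provable
clauses, and is complete once two restricted weakening rules are added. It also
validates clauses which resolution alone cannot prove.

We give a truth-functional semantics which fits resolution exactly. The value of a
literal is a simple game, specifying which coalitions of voters win, and negation
takes a game to its dual. A clause is true if every division of the voters among
its literals produces a winner. Weakening fails because an added literal may draw
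away votes without winning. The main result, Theorems \ref{main} and \ref{sets},
says that a clause with $k$ literals is provable if and only if it holds in all
models with $k$ voters. Theories may be infinite, but clauses are finite.
Propositional clauses may be sets, as in \cite{WD}. First-order clauses are
multisets, and their provability is closed under instantiation.

The first two levels of this semantics are known. With no voters it is classical,
and the theorem is refutational completeness. With one voter, the models are the
autarkies of the theory, and the theorem is a form of Kullmann's duality between
autarkies and resolution \cite{Kul}, \cite[Theorem 1.5.1]{Kul2}. This is the level
of \cite{WD}, and essentially the same reading of clauses underlies quasi-classical
logic \cite{BH}. In first-order logic, Haifani and Weidenbach \cite{HW}
characterized the premises occurring in some refutation, for theories in which no
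clause follows from the others. These results keep track of one literal or one
premise, while the games keep track of any finite number of them together.
Avron's semantics for sequents without weakening \cite{Av84,Av93} comes closer to
our aim, but it validates the mingle principle, which resolution does not.

Section \ref{bac} fixes the calculus and shows what three values miss. Section
\ref{sem} introduces the games, and Section \ref{reas} proves completeness.
Section \ref{graphs} returns to finitely branching digraphs, where three voters
suffice and the provable clauses have an explicit description by semikernels.
Section \ref{fo} reduces first-order provability to classical unsatisfiability,
obtaining decision procedures for three standard fragments. Section \ref{taut}
shows that one of them, the monadic fragment, becomes undecidable if tautologies
are deleted. Section \ref{rel} identifies propositional resolution with the
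clausal fragment of the relevance logic $\mathbf R$.

\section{Direct resolution and three values}\label{bac}
A \emph{clause} is a finite multiset of literals, written by juxtaposition. The
empty clause is $\ecl$, the complement of a literal $l$ is $\ovr l$, and a
\emph{theory} is any set of clauses. The language is propositional or first-order.
Equality, if present, is an ordinary predicate. We write $\Gamma\vdash C$ if $C$ is
the root of a finite tree whose leaves are members of $\Gamma$ or \emph{axioms}
$l\,\ovr l$, and whose steps are resolution, factoring and instantiation:
\[
(R)\ \frac{A\,l\qquad B\,\ovr l}{AB}\hspace{4em}
(F)\ \frac{A\,l\,l}{A\,l}\hspace{4em}
(I)\ \frac{A}{A\sigma}.
\]
An instance of an axiom is an axiom, $(F)$ does not apply to it, and resolving with
it returns the other premise. Hence axioms can be removed from the proof of any
clause which is not itself an axiom. By the lifting lemma, such a clause is
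provable iff it is an instance of one obtained from $\Gamma$ by the usual binary
resolution and factoring with most general unifiers, cf.\ \cite{Rob,BG}.

A \emph{set clause} is a propositional clause without repeated literals. The system
RES of \cite{WD} works with set clauses. It has the same axioms and one rule, which
we read in the usual way, with the resolved literals removed:
\[
(S)\ \frac{D\qquad E}{(D\setminus\{l\})\cup(E\setminus\{\ovr l\})}\qquad
l\in D,\ \ovr l\in E.
\]
We write $\pros$ for its provability. A step $(S)$ is a step $(R)$ followed by all
possible factorings, so $\Gamma\pros C$ implies $\Gamma\vdash C$. The converse
requires an argument, because $(S)$ merges copies of a literal which $(R)$ could
use separately.

Digraphs may be infinite and may have loops, but we assume throughout that each
vertex $x$ has a finite set $A_G(x)$ of out-neighbours. The theory $\cthr(G)$ of a
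digraph $G$ has the vertices as atoms. It consists of the set clauses
$\{x\}\cup A_G(x)$, called {\sc or}-clauses, and $\{\ovr x,\ovr y\}$ for
$y\in A_G(x)$, called {\sc nand}-clauses. Its classical models are the kernels of
$G$.

A \emph{3-partition} $\alpha=\langle\alpha^\true,\alpha^\false,\alpha^\bot\rangle$
divides the atoms into true, false and paradoxical ones. Negation exchanges the
first two values and fixes the third. We say that $\alpha$ \emph{satisfies} a
clause if the clause has a true literal, or all its atoms lie in $\alpha^\bot$. On
nonempty clauses this is the satisfaction relation of \cite{WD}. A 3-partition of
the vertices of $G$ is a \emph{closed semikernel} if $\alpha^\false$ is the set of
vertices having an out-neighbour in $\alpha^\true$, and
\[
A_G(\alpha^\true)\subseteq\alpha^\false,\qquad A_G(\alpha^\bot)\subseteq\alpha^\bot.
\]
The models in \cite{WD} are the closed semikernels with minimal $\alpha^\bot$. We
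will use all of them.

\begin{Fact}\label{closed}
A 3-partition satisfies $\cthr(G)$ iff it is a closed semikernel of $G$.
\end{Fact}
\begin{Proof}
A closed semikernel satisfies the clauses contributed by a vertex $x$, as seen by
inspecting the three values of $x$. Conversely, the {\sc nand}-clauses make all in-
and out-neighbours of a true vertex false. The {\sc or}-clause of a false vertex
gives it a true out-neighbour. A paradoxical vertex has no true out-neighbour, so
its {\sc or}-clause makes all its out-neighbours paradoxical.
\end{Proof}

\begin{Example}\label{ex}
Each of the following clauses is satisfied by all closed semikernels of its graph:
\begin{enumerate}
\item $pq$, for two liars, i.e., two vertices $p,q$ with a loop each;
\item $a\,\ovr a\,b$, for the cycle $a\to b\to a$;
\item $cde$, for the cycle $c\to d\to e\to c$.
\end{enumerate}
None is provable. The first theory has only unit clauses. In the other two, all
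clauses have two literals, and resolution cannot produce a longer one.
\end{Example}

\section{Semantics of relevance}\label{sem}
The third value records that a literal is involved in a contradiction, but not
which other literals are involved with it. To record this, we split it into several
values.

Let $[k]=\{1,\dots,k\}$ be a set of $k\geq0$ \emph{voters}, and write
$X'=[k]\setminus X$. A \emph{game} is a family $g$ of subsets of $[k]$ which is
closed under supersets. Its members \emph{win} and the other subsets \emph{lose}.
The \emph{dual} of $g$ is
\[
\ovr g=\{X\subseteq[k]\mid X'\notin g\}.
\]
These are the simple games of voting theory \cite{TZ}, with the two constant games
included: $\true$, where every set wins, and $\false$, where none does.

A \emph{$k$-valuation} $v$ assigns a game to each literal, with
$v(\ovr l)=\ovr{v(l)}$. A \emph{vote} on a clause $l_1\dots l_n$ is a sequence
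$X_1,\dots,X_n$ of pairwise disjoint, possibly empty sets with union $[k]$. The
literal $l_i$ is a \emph{winner} if $X_i\in v(l_i)$. The main definition is:
\[
\mbox{$C$ is \emph{true} under $v$}\quad\Longleftrightarrow\quad
\mbox{every vote on $C$ has a winner.}
\]
In the first-order case, a \emph{$k$-structure} has a nonempty domain, interprets
function symbols as usual, and interprets predicates by functions from tuples of
elements to games. Each assignment to the variables gives a $k$-valuation, and a
clause is true in the structure if it is true under all of them. A
\emph{$k$-model} of $\Gamma$ makes every member of $\Gamma$ true, and
$\Gamma\models_k C$ means that $C$ is true in every $k$-model of
$\Gamma$.\footnote{The ingredients have precedents. Sets of indices combined by
union are the basis of Urquhart's semilattice semantics \cite{Urq}. Complementation
acts here as the Routley star, see \cite{DR}. The losing sets are combined as in
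the split disjunction of Hodges' team semantics \cite{Hod}.}

For $k=0$ there are only the two constant games. Every clause has exactly one vote,
so truth is classical. For $k=1$ there is a third game $\bot$, where $\{1\}$ wins
and $\emptyset$ loses. A vote chooses one literal, and it has a winner iff the
chosen literal has value $\bot$ or some literal has value $\true$. Thus
1-valuations are the 3-partitions, and truth is their satisfaction. For $k=2$ and
$k=3$ there are 6 and 20 games. For $k>0$ the empty clause has no votes and is
true, so \emph{Ex Falso} fails.

Three kinds of games will recur. In each case, we describe the nonempty clauses
whose literals have only the indicated values.
\begin{itemize}
\item In the \emph{dictatorship} of voter $i$, a set wins iff it contains $i$. This
game is self-dual, and every clause whose literals have the same dictator is true.
\item In \emph{unanimity} only $[k]$ wins, and in its dual every nonempty set wins.
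For $k\geq2$, a clause with these two values is true iff at most one of its
literals has the value unanimity.
\item In the \emph{majority} game for $k=3$, the sets with at least two members
win. It is self-dual, and a clause with this value is true iff it has at most two
literals.
\end{itemize}

\begin{Example}\label{ex2}
These games refute the clauses of Example \ref{ex}. For the liars, give $p$ and $q$
different dictators, and let each dictator vote for the other atom. For the
2-cycle, give $b$ unanimity and $a$ its dual. Then $ab$ and $\ovr a\,\ovr b$ are
true, but $a\,\ovr a\,b$ has no winner when the voters split between $\ovr a$ and
$b$. For the 3-cycle, give all atoms the majority game.
\end{Example}

\section{Reasoning}\label{reas}
Soundness holds for any number of voters.

\begin{Fact}\label{sound}
If $\Gamma\vdash C$, then $\Gamma\models_kC$ for every $k$.
\end{Fact}
\begin{Proof}
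A vote $X,X'$ on $l\,\ovr l$ has a winner by the definition of the dual. For $(F)$,
extend a vote on $A\,l$ by giving $\emptyset$ to the second copy of $l$. If this
copy wins, then so does the first. For $(I)$, the values of the literals of
$A\sigma$ under one assignment are those of $A$ under another.

For $(R)$, take a vote on $AB$, in which the voters $X$ go to $A$ and $X'$ go to
$B$. If $X'\notin v(l)$, give $X'$ to $l$. This is a vote on $A\,l$, whose winner
must lie in $A$. Otherwise $X\notin v(\ovr l)$, and giving $X$ to $\ovr l$ yields a
winner in $B$.
\end{Proof}

Completeness needs one voter for each literal of the conclusion. The proof is the
familiar extension argument for multiple-conclusion consequence \cite{Sco}, applied
to literals labelled by coalitions.

\begin{Theorem}\label{main}
For every propositional or first-order theory $\Gamma$ and every clause
$C=c_1\dots c_k$,
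\[
\Gamma\vdash C\quad\Longleftrightarrow\quad\Gamma\models_kC.
\]
More precisely, if $\Gamma\nvdash C$, then $\Gamma$ has a $k$-model with an
assignment under which $\{i\}$ loses for $c_i$, for every $i\in[k]$.
\end{Theorem}
\begin{Proof}
By Fact \ref{sound}, only the last claim needs a proof. Consider sets $\Sigma$ of
pairs $(l,X)$, where $l$ is a literal, possibly with variables, and
$X\subseteq[k]$. A \emph{failure} of $\Sigma$ is a sequence
$(l_1,X_1),\dots,(l_n,X_n)$ of its members, with $n\geq0$ and repetitions allowed,
such that
\[
\Gamma\vdash l_1\dots l_n\qquad\mbox{and}\qquad X_1\cup\dots\cup X_n=[k].
\]
The set $\{(c_i,\{i\})\mid i\in[k]\}$ has no failure. Indeed, a failure would use
each of these pairs, and factoring would turn its clause into $C$. By Zorn's lemma,
extend this set to a maximal $\Sigma$ without failures. The axioms give:
\begin{itemize}
\item[(a)] if $(l,X)\in\Sigma$ and $(\ovr l,Y)\in\Sigma$, then $X\cup Y\neq[k]$.
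\end{itemize}
We also have, for all $l$ and $X$:
\begin{itemize}
\item[(b)] $(l,X)\in\Sigma$ or $(\ovr l,X')\in\Sigma$.
\end{itemize}
Suppose not. Adding $(l,X)$ to $\Sigma$ creates a failure, which uses the new pair.
Factoring the copies of $l$ contributed by this pair gives $\Gamma\vdash A\,l$,
where the literals of $A$ come from pairs in $\Sigma$ whose sets cover $X'$.
Likewise $\Gamma\vdash B\,\ovr l$, where the sets belonging to $B$ cover $X$. Then
$\Gamma\vdash AB$ gives a failure of $\Sigma$.

Put $v(l)=\{X\mid(l,X)\notin\Sigma\}$. By (a) and (b), $X\in v(\ovr l)$ iff
$X'\notin v(l)$. If $X\in v(l)$ and $X\subseteq Y$, then $(\ovr l,X')\in\Sigma$ and
$X'\cup Y=[k]$, so $Y\in v(l)$ by (a). Hence $v$ is a $k$-valuation. Every provable
clause is true under $v$, since a vote without a winner would be a failure. Also,
$\{i\}\notin v(c_i)$.

In the first-order case, take as the domain all terms, with variables, and
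interpret the predicates by $v$. All instances of members of $\Gamma$ are provable,
so this is a $k$-model of $\Gamma$. The identity assignment is as required.
\end{Proof}

Carrying this over to RES takes two lemmas. Let $\Delta$ be a set of set clauses. A
\emph{link tree} over $\Delta$ is a finite nonempty tree whose nodes are labelled
by members of $\Delta$. Each edge \emph{uses} a literal $l$ at one of its ends and
$\ovr l$ at the other, and no literal of a node is used by two edges. The remaining
occurrences of literals are \emph{free}. The tree \emph{covers} a set $L$ if every
member of $L$ has a free occurrence.

We write $l\rightsquigarrow m$ if some clause of $\Delta$ contains $\ovr l$ and a
different literal $m$.\footnote{Paths of this relation are the alternating paths
used to measure relevance in theorem proving \cite{Pla}. Link trees are their
branching version.} Resolving along the edges of a link tree by $(S)$ may lose a
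free literal, when it merges with a used one. The first lemma shows that a
different derivation avoids the loss.

\begin{Lemma}\label{untangle}
Let $\Delta$ contain the axiom for each of its atoms. If a link tree over $\Delta$
covers $L$, then some $D\supseteq L$ is obtainable from $\Delta$ by $(S)$.
\end{Lemma}
\begin{Proof}
{\bf (a)} Suppose that an obtainable clause contains distinct literals
$l_1,\dots,l_r$, and that $\rightsquigarrow$-paths, possibly of length zero, lead
from them to distinct literals $m_1,\dots,m_r$, respectively. We claim that some
obtainable clause contains all $m_i$.

Keeping the $m_i$ fixed, choose the clause, the $l_i$ and the paths with the least
total length. Suppose that some $m_i$, say $m_1$, is not among the $l_i$. Let $l_j$
be the last member of $\{l_1,\dots,l_r\}$ met on the path to $m_1$. If $j\neq1$,
let $l_j$ take over the rest of this path, and let $l_1$ go to $l_j$ and continue
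to $m_j$. The total length is unchanged. So we may assume that $j=1$. By
minimality, the path does not return to $l_1$, so its second literal $l'$ is not
among the $l_i$. Resolving on $l_1$ with the clause witnessing
$l_1\rightsquigarrow l'$ gives a clause containing $l',l_2,\dots,l_r$. This
decreases the total length, a contradiction.

{\bf (b)} Suppose that $L$ contains a pair $l,\ovr l$, and let $m$ be another
member of $L$. Choose free occurrences of these three literals. Let $u$ be the
median of their nodes, so that the paths from $u$ to these nodes are edge-disjoint.
Each path of positive length starts with an edge using a literal of $u$. For a path
of length zero, take the chosen free literal instead. This gives three distinct
literals of $u$, from which the tree provides $\rightsquigarrow$-paths to
$l,\ovr l,m$. By (a), an obtainable clause $D_m$ contains $l,\ovr l,m$.

If two clauses both contain $l$ and $\ovr l$, their resolvent on $l$ is their
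union. So the union of the axiom $l\,\ovr l$ and all $D_m$ is obtainable.

{\bf (c)} We now argue by induction on the number of nodes, for all $L$ at once.
The case of one node is trivial. By (b), we may assume that $L$ has no
complementary pair. Mark one free occurrence of each member of $L$.

An edge using $l$ and $\ovr l$ splits the tree in two. Let $L_1$ be the literals
marked on the side where $l$ is used, and $L_2$ the others. Call the edge
\emph{good} if $l\notin L_1$ and $\ovr l\notin L_2$. The induction hypothesis
yields clauses containing $L_1\cup\{l\}$ and $L_2\cup\{\ovr l\}$, and if the edge
is good, their resolvent contains $L$. It remains to find a good edge.

An edge using no member of $L$ is good. So assume that each edge uses exactly one
member of $L$, and direct it away from the node where it does so. Take a node $u$
without incoming edges, and an edge using $l\in L$ at $u$. Since $\ovr l\notin L$,
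this edge is good unless the marked $l$ lies in another branch at $u$. In that
case, detach the edge from $u$, attach it to the marked $l$, and mark the $l$ at
$u$ instead. The new link tree has the same nodes and covers $L$. The node $u$
still has no incoming edges, and its degree is smaller but positive. Repeating
this, we find a good edge at the latest when the degree is one.
\end{Proof}

The second lemma adapts the construction of the paradoxical atoms in
\cite{Kul,WD}, applying it to $\Gamma$ together with the negation of $C$. For a
3-partition $\alpha$, let $\Gamma_\alpha$ consist of those members of $\Gamma$ and
those axioms whose atoms all lie in $\alpha^\bot$.

\begin{Lemma}\label{kernel}
Let $\Gamma\cup\{C\}$ consist of set clauses. There is a 3-partition $\alpha$ which
satisfies $\Gamma$, makes no literal of $C$ true, and is such that
$\Gamma\pros C$ whenever a link tree over $\Gamma_\alpha$ covers $C$.
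\end{Lemma}
\begin{Proof}
Call a literal $l$ \emph{available} if $\Gamma\pros D$ for some $D$ with
$l\in D\subseteq C\cup\{l\}$. Let $P$ be the set of atoms both of whose literals
are available. Resolving with the clause witnessing that $\ovr l$ is available
shows:
\begin{itemize}
\item[$(*)$] a literal $l\notin C$ over $P$ can be removed from a provable clause,
at the cost of adding only literals of $C$.
\end{itemize}
Let $\Gamma'$ consist of the nonempty clauses obtained by deleting all literals
over $P$ from the members of $\Gamma$ and from the unit clauses $\ovr c$, for
$c\in C$. For each $E\in\Gamma'$ there is $\hat E$ with $\Gamma\pros\hat E$ and
$E\subseteq\hat E\subseteq E\cup C$. This follows from $(*)$ for the clauses coming
from $\Gamma$, and from the axiom $c\,\ovr c$ for the units. The property passes to
resolvents, by resolving the corresponding $\hat E_1,\hat E_2$ on the same literal.

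If $\Gamma'$ were classically unsatisfiable then, by compactness and refutational
completeness, $(S)$ would derive from it unit clauses $a$ and $\ovr a$ with
$a\notin P$. Both would be available, which is impossible. So take a classical
model of $\Gamma'$ on the atoms outside $P$, and put $\alpha^\bot=P$. This
$\alpha$ satisfies $\Gamma$ and makes no literal of $C$ true.

If a link tree over $\Gamma_\alpha$ covers $C$, Lemma \ref{untangle} gives a
provable $D\supseteq C$ over $P$. By $(*)$, it can be reduced to $C$.
\end{Proof}

\begin{Theorem}\label{sets}
If $\Gamma\cup\{C\}$ consists of set clauses and $C$ has $k$ literals, then
\[
\Gamma\pros C\quad\Longleftrightarrow\quad\Gamma\vdash C
\quad\Longleftrightarrow\quad\Gamma\models_kC.
\]
\end{Theorem}
\begin{Proof}
It remains to show that $\Gamma\vdash C$ implies $\Gamma\pros C$. Take $\alpha$
from Lemma \ref{kernel} and a proof of $C$ by $(R)$ and $(F)$. By Fact \ref{sound},
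$\alpha$ satisfies all clauses of this proof.

If a premise of a step has a true literal, then so does its conclusion. The only
case to check is a step $(R)$ with $l$ true. Then $\ovr l$ is false, so the
satisfied clause $B\,\ovr l$ has a true literal in $B$. As $C$ has no true literal,
no clause of the proof has one. Hence all leaves belong to $\Gamma_\alpha$.

By induction, each clause of the proof is contained in the multiset of free
occurrences of some link tree over $\Gamma_\alpha$. A step $(R)$ joins two trees by
an edge, and a step $(F)$ keeps the tree. So $C$ is covered, and $\Gamma\pros C$.
\end{Proof}

The number of voters must grow with the conclusion, and no other choice of finitely
many truth-values avoids this. By a \emph{finite-valued semantics} we mean a finite
set of values with a negation, in which atoms may take any values and the truth of
a clause depends only on the multiset of the values of its literals.

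\begin{Fact}\label{strict}
\begin{enumerate}
\item For each $k\geq1$ there are a finite $\Gamma$ and a set clause $C$ with $k$
literals such that $\Gamma\nvdash C$, although $\Gamma\models_jC$ for all $j<k$.
\item No finite-valued semantics is sound and complete for $\pros$ on all finite
theories.
\end{enumerate}
\end{Fact}
\begin{Proof}
Let $C=a_1\dots a_k$, with distinct atoms.

1. Let $\Gamma$ consist of the subclauses of $C$ with $k-1$ literals. No two of
them resolve. A vote on $C$ by fewer than $k$ voters leaves some literal without
support, so it is a vote on a member of $\Gamma$.

2. Let $k$ exceed the number of values, and take new atoms $b_1,\dots,b_k$. Let
$\Gamma$ consist of the clauses $\ovr{b_i}\,a_i$ and, for $i\neq j$, the clauses
$C_{ij}$ obtained from $C$ by replacing $a_j$ with $b_i$. The only further provable
clauses are the axioms and the clauses $C\setminus\{a_j\}$, so $C$ is unprovable.
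A model of $\Gamma$ gives the same value to some $a_i$ and $a_j$ with $i\neq j$.
It therefore makes $\ovr{b_i}\,a_j$ true. By soundness, it makes true the
resolvent of this clause with $C_{ij}$, which is $C$.
\end{Proof}

\section{Three voters for digraphs}\label{graphs}
Theories of digraphs escape the second part of Fact \ref{strict}. For them, the
three obstacles in Example \ref{ex} are the only ones which closed semikernels
overlook.

Let $\alpha$ be a closed semikernel of $G$. A \emph{component} of $\alpha^\bot$ is
a connected component $K$ of the subgraph induced by $\alpha^\bot$, with the
directions of edges ignored. It contains all out-neighbours of its vertices.
Let $\approx$ be the least equivalence on the literals over $K$ such that
$x\approx\ovr y$ and $y\approx\ovr x$ for all distinct adjacent $x,y\in K$. As $K$
is connected, there is either one class, or two classes exchanged by negation.

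A class is \emph{branching} if it contains two distinct out-neighbours $y,z\neq w$
of some $w\in K$. A set clause \emph{fits} $K$ if its atoms lie in $K$ and it has at
most one literal in each nonbranching class, except that two are allowed when there
is only one class.

\begin{Theorem}\label{three}
For a finitely branching digraph $G$ and a nonempty set clause $C$ over its
vertices, the following are equivalent:
\begin{enumerate}
\item $\cthr(G)\pros C$;
\item $\cthr(G)\models_3C$;
\item for every closed semikernel $\alpha$ of $G$, either $C$ has a literal true in
$\alpha$, or $C$ fits a component of $\alpha^\bot$.
\end{enumerate}
\end{Theorem}
\begin{Proof}
{\bf (1$\Rightarrow$2)} follows from Fact \ref{sound}.

{\bf (2$\Rightarrow$3).} Let $\alpha$ make no literal of $C$ true. We consider
3-valuations which give the constant games $\true$ and $\false$ to $\alpha^\true$
and $\alpha^\false$. Each clause of $\cthr(G)$ has a literal true in $\alpha$ or
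lies over one component of $\alpha^\bot$. So we may choose the games separately on
each component, provided that its clauses become true. A single dictator always
achieves this.

If $C$ has a false literal, use dictators on all components and give all voters to
this literal. There is no winner. So all atoms of $C$ lie in $\alpha^\bot$, and $C$
meets some component $K$. If it also has a literal outside $K$, use dictator 1 on
$K$ and dictator 2 on all other components. Give voter 1 to a literal outside $K$,
and the other voters to a literal over $K$. Again there is no winner. So $C$ lies
over $K$.

Let $Q$ be a nonbranching class of $K$. If it is the only class, then every clause
of $\cthr(G)$ over $K$ has at most two literals. The majority game on $K$ gives a
model, so $C$ has at most two literals.

If there are two classes, then every clause of $\cthr(G)$ over $K$ has at most one
literal in $Q$. Indeed, the two literals of a binary {\sc nand}-clause lie in
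different classes. In the {\sc or}-clause of $w$, all literals other than $w$ lie
in the class of $\ovr w$, and if this is $Q$, there is at most one of them. Giving
unanimity to the literals in $Q$, and its dual to their complements, yields a
model. So $C$ has at most one literal in $Q$.

{\bf (3$\Rightarrow$1).} Take $\alpha$ from Lemma \ref{kernel}. It is a closed
semikernel by Fact \ref{closed}, so $C$ fits a component $K$. It suffices to cover
$C$ by a link tree made of clauses over $K$.

For distinct adjacent $x,y\in K$, their {\sc nand}-clause gives
$x\rightsquigarrow\ovr y$, and an {\sc or}-clause containing both gives
$\ovr y\rightsquigarrow x$. By attaching new nodes, we can thus exchange a free
occurrence of a literal for one of any literal in its class, leaving all other free
occurrences intact. In a branching class, witnessed by $w,y,z$, we can exchange it
for $\ovr w$ and attach the {\sc or}-clause of $w$. This gives two free occurrences
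$y,z$ in the same class.

Start with an axiom $x\,\ovr x$, where $x\in K$. It has one free occurrence in each
class, or two if there is only one class. Multiply the occurrences in the branching
classes as needed, and then exchange the occurrences for the literals of $C$. This
is possible because $C$ fits $K$.
\end{Proof}

Two voters do not suffice. In the 3-cycle of Example \ref{ex}, every vote on $cde$
by at most two voters is a vote on an {\sc or}-clause. If every vertex of $G$ has
two out-neighbours other than itself, then all classes are branching, and fitting a
component means simply lying in it.

The empty clause is provable iff $G$ has no kernel. Hence every unprovable clause
of a finite digraph has a countermodel with zero or three voters, which can be
checked in polynomial time. Since the existence of a kernel is NP-complete
\cite{Chv}, provability in RES from finite digraphs is coNP-complete.

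\section{First-order theories}\label{fo}
The number of truth-values in Theorem \ref{main} depends only on the conclusion,
even when the theory has infinitely many instances. A $k$-structure can therefore
be described by finitely many classical copies of each predicate.\footnote{For one
voter, translations of this kind are known from quasi-classical logic \cite{MP}.}

Fix a finite $\Gamma$ and $C=c_1\dots c_k$. For each predicate $P$ and
$X\subseteq[k]$, take a new predicate $P_X$ of the same arity, saying that $X$
wins. For a literal $l$, define
\[
l^X=P_X(\vec t\,)\ \mbox{ if }\ l=P(\vec t\,),\qquad\qquad
l^X=\neg P_{X'}(\vec t\,)\ \mbox{ if }\ l=\neg P(\vec t\,).
\]
The finite theory $\Gamma^C$ consists of
\begin{itemize}
\item $l_1^{X_1}\dots l_n^{X_n}$, for each $l_1\dots l_n\in\Gamma$ and each vote
$X_1,\dots,X_n$ on it;
\item $\neg P_X(\vec x)\,P_Y(\vec x)$, for each predicate $P$ of $\Gamma$ or $C$ and
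all $X\subseteq Y\subseteq[k]$;
\item the complements of the literals $c_i^{\{i\}}$ as unit clauses, with the
variables of $C$ replaced throughout by distinct new constants.
\end{itemize}

\begin{Theorem}\label{transl}
$\Gamma\vdash C$ iff $\Gamma^C$ is classically unsatisfiable.
\end{Theorem}
\begin{Proof}
A classical model of $\Gamma^C$ is the same as a $k$-model of $\Gamma$ with an
assignment under which $\{i\}$ loses for $c_i$, for every $i$. By Fact \ref{sound}
and Theorem \ref{main}, one exists iff $\Gamma\nvdash C$.
\end{Proof}

The translation keeps the terms and the signs of literals in each clause of
$\Gamma$, so it respects fragments defined by these features. Call a language
\emph{monadic} if its predicate and function symbols have arity at most one. A
clause is \emph{guarded} \cite{NR} if it is ground, or if each of its nonground
functional terms contains all its variables, and so does some negative literal
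having no such terms.

\begin{Corollary}\label{dec}
For finite $\Gamma$, the relation $\Gamma\vdash C$ is decidable in each of the
following cases: the language has no function symbols except constants; the
language is monadic; all clauses of $\Gamma$ are guarded.
\end{Corollary}
\begin{Proof}
In each case $\Gamma^C$ is of the same kind. In the first, its Herbrand universe is
finite. In the second, the Herbrand universe is a finite union of full, finitely
branching trees. The existence of a Herbrand model is then a monadic second-order
sentence about these trees, which is decidable by Rabin's theorem \cite{Rab}.
Satisfiability of finite sets of guarded clauses is decidable by \cite{NR}.
\end{Proof}

The semantics also tells when several premises can contribute to one contradiction.
Say that a clause is true \emph{without voter $i$} if, under every assignment, each
division of $[k]\setminus\{i\}$ among its literals gives some literal a winning
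set.

\begin{Corollary}\label{joint}
Distinct clauses $D_1,\dots,D_k\in\Gamma$ all occur as leaves of one proof of
$\ecl$ from $\Gamma$ iff there is no $k$-model of $\Gamma$ in which each $D_i$ is
true without voter $i$. For finite $\Gamma$, this is decidable in the three cases
of Corollary \ref{dec}.
\end{Corollary}
\begin{Proof}
Take new nullary atoms $t_i$, and let $\Gamma^+=\Gamma\cup\{D_it_i\mid i\in[k]\}$.
Such a refutation exists iff $\Gamma^+\vdash t_1\dots t_k$. In one direction, add
$t_i$ to one leaf $D_i$ and carry it to the root. In the other, remove the axioms,
so that no $t_i$ is resolved on, and erase all $t_i$. This gives decidability.

If $\Gamma^+\nvdash t_1\dots t_k$, Theorem \ref{main} gives a $k$-model of
$\Gamma^+$ in which $\{i\}$ loses for $t_i$. In it, $D_i$ is true without voter
$i$. Conversely, given a $k$-model of $\Gamma$ with this property, let exactly
$\emptyset$ and $\{i\}$ lose for $t_i$. This makes $\Gamma^+$ true and
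$t_1\dots t_k$ false.
\end{Proof}

For $k=1$ and propositional $\Gamma$, this is Kullmann's duality. For $k=1$ and
first-order $\Gamma$, it characterizes the semi-relevant clauses of \cite{HW},
with no independence assumption on $\Gamma$.

\section{Deleting tautologies}\label{taut}
A proof is \emph{tautology-free} if none of its clauses contains a complementary
pair. This restriction does not affect which theories can be refuted, and it is
often built into the definition of resolution. For direct reasoning, it destroys
Corollary \ref{dec}.

\begin{Theorem}\label{undec}
There is a finite theory $\Gamma$ in a monadic language with one constant and one
unary function symbol, having at most one variable in each clause, for which it is
undecidable whether a given ground clause has a tautology-free proof from $\Gamma$.
\end{Theorem}

The proof occupies this section. We first express a word problem by changes of
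single letters, in the spirit of Wrochna's simulation of Thue systems \cite{Wro}.

Take a finitely presented group $M$ with undecidable word problem \cite{Nov,Boo}.
Add generators for the inverses, for the unit $e$, and for the initial segments of
all relators, including those defining the inverses. This presents $M$ as a monoid
on a finite alphabet $\Sigma$, by the relation $e=1$ and a finite set $\Rel$ of
relations of the form $ab=cd$. Include in $\Rel$ also $ae=ea$ for each
$a\in\Sigma\setminus\{e\}$. A word $w\in\Sigma^*$ equals 1 in $M$ iff, for some
$m$, the relations $\Rel$ transform $we^m$ into a power of $e$. Indeed, insertions
and deletions of $e$ can be imitated using a reserve of $e$'s at the right end.

Let $\Lambda=\Sigma\cup\Rel\cup\{\#\}$, with each relation serving as a new letter.
A \emph{move} $(p,u,u',q)$ allows one to replace $u$ by $u'$, or $u'$ by $u$, when
the left neighbour is $p$ and the right one is $q$. For each relation $r$ of the
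form $ab=cd$, each $p\in\Sigma$ and each $q\in\Lambda$, we have the moves
\[
(p,a,r,b),\qquad(r,b,d,q)\ \mbox{ if $b\neq d$},\qquad(p,r,c,d),\qquad(p,e,\#,\#).
\]
The first three transform $ab$ into $cd$, by way of $rb$ and $rd$. For infinite
words $\tau=\tau_0\tau_1\dots$ over $\Lambda$, let $\sim$ be the equivalence
generated by the moves and by arbitrary changes of a letter which directly follows
a $\#$. The letter $\tau_0$ never changes. Call $\tau$ \emph{accepted} if
$\tau\sim\tau'$ for some $\tau'$ with $\tau'_1=\#$.

\begin{Fact}\label{words}
If $w\in\Sigma^*$ and $ew\#\#\dots$ is accepted, then $w=1$ in $M$.
\end{Fact}
\begin{Proof}
Consider the words which begin with $ev\#$, where $v\in(\Sigma\cup\Rel)^*$ and each
letter $r$ of $v$, of the form $ab=cd$, is directly followed by $b$ or $d$.
Evaluate $v$ in $M$ by reading each such pair as $ab$. We claim that $\sim$
preserves this form and the value.

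Changes to the right of the first $\#$ affect neither. Moves of the first and third
kind, inside $v$, exchange a pair for two letters with the same value. Their left
neighbour lies in $\Sigma$, so they disturb no other pair. Moves of the second kind
keep a pair. Moves of the fourth kind add or remove a last letter $e$ of $v$, which
is not in a pair. This proves the claim. If $\#$ stands at position 1, then $v$ is
empty and has value 1.
\end{Proof}

The language has a constant $0$, a function symbol $s$, a nullary atom $t$, and a
unary predicate $P_u$ for each $u\in\Lambda$. We write $n$ for $s^n(0)$ and call it
a \emph{cell}. For $S\subseteq\Lambda$, let $N_S(x)$ be the clause consisting of
$\neg P_u(x)$ for $u\in S$ and $P_u(x)$ for $u\notin S$. It is classically false
exactly when the set of letters holding at $x$ is $S$. We write $N_u$ for
$N_{\{u\}}$, and $N(u_0\dots u_n)$ for $N_{u_0}(0)\dots N_{u_n}(n)$. The theory
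$\Gamma$ consists of
\begin{center}
\begin{tabular}{rll}
(i)&$N_u(x)$,&for each $u\in\Lambda$;\\[.3ex]
(ii)&$N_p(x)\,N_{\{u,u'\}}(sx)\,N_q(ssx)$,&for each move $(p,u,u',q)$;\\[.3ex]
(iii)&$N_\#(x)\,\ovr l$,&for each literal $l$ of $N_\#(sx)$;\\[.3ex]
(iv)&$t\,N_\#(1)$.&
\end{tabular}
\end{center}
Call a finite word $z$ over $\Lambda$ \emph{derived} if some subclause of
$t\,N(z)$ containing $t$ has a tautology-free proof from $\Gamma$. There are only
finitely many such subclauses. So Theorem \ref{undec} follows from the next two
lemmas.

\begin{Lemma}\label{yes}
If $w\in\Sigma^*$ equals 1 in $M$, then $ew\#$ is derived.
\end{Lemma}
\begin{Proof}
We factor after every resolution step. Suppose that a clause $D$ witnesses that $z$
is derived, and that a move replaces the letter $u$ at an inner position $i$ of $z$
by $u'$. If $D$ contains $P_{u'}(i)$, resolve on it with the instance of (ii) for
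this move at $x=i-1$. If the clause now contains $\neg P_u(i)$, resolve on it with
$N_{u'}(i)$. Neither step creates a tautology, and the result witnesses that the
new word is derived. Since moves are reversible, being derived is invariant under
them.

For a suitable $m$, the moves transform $ew\#^{m+1}$ into $ew\,e^m\#$, then into
$e^{1+|w|+m}\#$, and finally into $e\,\#^{|w|+m+1}$. The last word is derived by
(iv), so $ew\#^{m+1}$ is derived. If $z$ ends in $\#$ and $z\#$ is derived, then so
is $z$, because (iii) lets us resolve away all literals of the last cell without
creating a tautology. Hence $ew\#$ is derived.
\end{Proof}

\begin{Lemma}\label{no}
If $w\in\Sigma^*$ and $ew\#$ is derived, then $w=1$ in $M$.
\end{Lemma}
\begin{Proof}
Call a clause \emph{uniform} if it is ground, or if all its atoms have the form
$P_u(s^ix)$ with the same variable $x$. The members of $\Gamma$ are uniform, and
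the rules preserve uniformity. Instantiation never identifies distinct atoms of a
uniform clause. So, by induction on a tautology-free proof, each ground instance of
its conclusion has a tautology-free proof by $(R)$ and $(F)$ from the ground
instances of $\Gamma$. We consider only such ground proofs.

For a classical valuation $U$ of the ground atoms, let
$S_n=\{u\mid P_u(n)\mbox{ is true in }U\}$. Put $U_n=S_n$ if $S_n$ has one or two
elements, and $U_n=\Lambda$ otherwise. A \emph{reading} of $U$ is an infinite word
$\tau$ with $\tau_n\in U_n$ for all $n$. The cell $n$ is \emph{loose} in $U$ if
$\tau\sim\tau[n:=u]$ for every reading $\tau$ and every $u\in U_n$. We prove the
following by induction on a tautology-free ground proof of $D$, for all $U$ at
once:
\begin{itemize}
\item[$(*)$] if $D$ is false in $U$, then every cell occurring in $D$ is loose in
$U$, and if also $t$ occurs in $D$, then every reading of $U$ is accepted.
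\end{itemize}
A cell with only one letter is trivially loose. The middle cell in (ii) is loose by
the corresponding move, and the second cell in (iii) because it follows a $\#$.
If (iv) is false, then every reading has $\#$ at position 1. This settles the
leaves, and $(F)$ is trivial.

Let $D=AB$ be obtained from $A\,l$ and $B\,\ovr l$, and let $D$ be false in $U$. By
symmetry, assume that $l$ is false in $U$. As $\ovr t$ never occurs, the atom of
$l$ belongs to some cell $j$. The clause $A\,l$ is false in $U$. The induction
hypothesis gives the claims of $(*)$ concerning $A$, and shows that $j$ is loose in
$U$.

Let $V$ be $U$ with the atom of $l$ flipped. The clause $B$ does not contain
$\ovr l$, which is true in $U$. Nor does it contain $l$, since $B\,\ovr l$ is not a
tautology. Hence $B\,\ovr l$ is false in $V$, and the induction hypothesis applies
to it.

The sets of letters holding at $j$ in $U$ and in $V$ differ by one element, so there
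is some $u_0\in U_j\cap V_j$. For a reading $\tau$ of $U$, put
$\tau^*=\tau[j:=u_0]$. This is a reading of $V$, and $\tau\sim\tau^*$ since $j$ is
loose in $U$. If $t$ occurs in $B$, then $\tau^*$ is accepted, and hence so is
$\tau$. If a cell $n\neq j$ occurs in $B$, then it is loose in $V$, and for
$u\in U_n=V_n$,
\[
\tau\ \sim\ \tau^*\ \sim\ \tau^*[n:=u]\ =\ (\tau[n:=u])^*\ \sim\ \tau[n:=u].
\]
So $n$ is loose in $U$, which completes the proof of $(*)$.

Now let $U$ make $t$ false and have $ew\#\#\dots$ as its only reading. It falsifies
$t\,N(ew\#)$. By $(*)$ this reading is accepted, and Fact \ref{words} gives $w=1$.
\end{Proof}

For this same theory, both classical consequence and provability with tautologies
are decidable. The undecidability comes from asking for a particular clause while
excluding tautologies from its proof.

\section{A remark on the logic $\mathbf R$}\label{rel}
Walicki and Dyrkolbotn relate RES to Avron's logic RMI, with the disjunction of a
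clause read as fission, $A+B=\neg A\to B$. The dictatorships behave like the
mutually irrelevant middle values of Avron's matrix for the intensional fragment of
that logic \cite{Av84}. But RMI proves more clauses than resolution does. By
mingle, it passes from $a$ to $a+a$, and so from $a$ and $\neg a+b$ to $a+b$.
Giving unanimity of two voters to both atoms shows that resolution cannot do this.
The logic which matches it is $\mathbf R$, for which see \cite{DR}.

\begin{Corollary}\label{R}
Let $\Gamma\cup\{C\}$ consist of nonempty propositional clauses, read as fissions.
Then $\Gamma\vdash C$ iff $C$ is deducible from $\Gamma$ and the axioms of
$\mathbf R$ by modus ponens and adjunction. For set clauses, the same holds for
$\pros$.
\end{Corollary}
\begin{Proof}
In $\mathbf R$, fission is associative, commutative and monotone, and $l+l\to l$ is
a theorem. The axioms are instances of identity, and $(R)$ is transitivity of
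implication or modus ponens. A proof of a nonempty clause never contains $\ecl$.
This gives one direction.

For the other, we use the soundness of $\mathbf R$ in De Morgan monoids, where the
values above the unit are designated \cite{DR}. The games on $[k]$, ordered by
inclusion, form a distributive lattice with the dual as its De Morgan negation. Let
a set lose in $g+h$ iff it is the union of a set losing in $g$ and a set losing in
$h$. This operation is associative and commutative, and $g+g\subseteq g$. Its unit
is the game in which only $\emptyset$ loses. Moreover,
\[
[k]\in\ovr g+h\quad\Longleftrightarrow\quad
\mbox{no set wins in $g$ and loses in $h$}\quad\Longleftrightarrow\quad g\subseteq h.
\]
Put $g\circ h=\ovr{\ovr g+\ovr h}$. Then $\circ$ is a commutative monoid operation
with unanimity as its unit, and $g\subseteq g\circ g$. Also, $g\circ h\subseteq m$
iff $[k]\in\ovr g+\ovr h+m$, iff $g\circ\ovr m\subseteq\ovr h$. So the games form a
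De Morgan monoid, whose designated elements are those in which $[k]$ wins.

Losing sets are closed under subsets, so a clause is true iff the fission of its
values is designated. Hence deducibility in $\mathbf R$ implies
$\Gamma\models_kC$ for every $k$, and Theorems \ref{main} and \ref{sets} apply.
\end{Proof}

For $k=0,1,2$ these monoids are familiar: the two-element Boolean algebra, the
three-element Sugihara monoid, and the six-element crystal algebra. By Theorem
\ref{main}, they characterize the provable clauses with no, one and two literals,
respectively.

\end{document}
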